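# Riemannian Langevin Dynamics: Time-Uniform Strong Convergence of the Geometric Euler–Maruyama Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

Langevin samplers on manifolds run for long times, yet the general strong error bound for their geometric Euler–Maruyama (GEM) discretization grows exponentially with the horizon. This error is measured by projecting one Euclidean Brownian motion through an isometric embedding. We show that its long-time behavior is governed by the embedding and limited by topology.

For every closed Riemannian manifold, every smooth drift and every $0<q<1$, we construct an isometric embedding for which solutions synchronize exponentially fast and GEM has strong order $1/2$ in $L^q$, uniformly in time. No convexity or curvature condition is needed. Conversely, if the $j$-th homotopy group is nonzero, then for every embedding, no scheme using the same Brownian increments has time-uniform $L^p$ order above $j/(2p)$. On every closed manifold that is not simply connected, the supremum of the attainable orders is therefore exactly $1/(2p)$ for all $p\ge1$.

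## 1 Introduction

Sampling and generative modelling on curved spaces both rely on simulating manifold-valued diffusions (De Bortoli et al., 2022; Cheng et al., 2022). The basic example is Riemannian Langevin dynamics (RLD), whose equilibrium density is proportional to $e^{-\phi}$.

Let $(M,g)$ be a closed connected Riemannian manifold of dimension $m\geq 1$, with distance $d$. Choose an isometric embedding $\iota:M\to\mathbb R^n$, and let $P(x)$ be the orthogonal projection onto $T_xM$. With a Brownian motion $W$ in $\mathbb R^n$, RLD is the case $V=-\frac12\nabla\phi$ of
$$dX_t=V(X_t)\,dt+P(X_t)\circ dW_t .\tag{1}$$
For $0<h\le1$ and $t_k=kh$, the GEM scheme driven by the same noise is
$$X^h_{k+1}=\exp_{X^h_k}\!\big(hV(X^h_k)+P(X^h_k)(W_{t_{k+1}}-W_{t_k})\big).\tag{2}$$

Zhan and Sugiyama (2026) proved that (2) has strong order $1/2$ on $[0,T]$. Their constant is exponential in $T^p$, and improving this dependence is the first problem they leave open. It matters because sampling requires $T\to\infty$.

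We study the *time-uniform order*
$$\gamma_p(\iota,V)=\sup\Big\{\gamma\ge0:\ \sup_{x\in M}\ \sup_{k\ge0}\ \|d(X^h_k,X_{t_k})\|_{L^p}=O(h^\gamma)\Big\},\qquad X_0^h=X_0=x .$$
The embedding affects neither the law of $X$ nor the law of $X^h$. It determines how the two processes use their common noise, and we treat it as a parameter to be chosen.

**Our results.** A suitable embedding always removes the exponential dependence on time, at a cost that topology can force.

**Theorem 1 (Time-uniform convergence of GEM, see Theorem 3).** *For every smooth $V$ and every $0<q<1$, there is a smooth isometric embedding of $M$ such that*
$$\sup_{k\ge0}\mathbb E\,d(X^h_k,X_{t_k})^q\lesssim h^{q/2},\qquad \mathbb E\max_{t_k\le T}d(X^h_k,X_{t_k})^q\lesssim(1+T)\,h^{q/2}.$$

Since $d$ is bounded, the mean error can thus be made $O(h^{1/2-\varepsilon})$ for all times.

Let $j(M)$ be the least $j\ge1$ with $\pi_j(M)\ne0$. The Hurewicz theorem gives $j(M)\le m$.

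**Theorem 2 (Optimal order, see Corollary 12).** *For every smooth $V$ and every $p\ge1$,*
$$\frac1{2p}\ \le\ \sup_\iota\gamma_p(\iota,V)\ \le\ \min\Big\{\frac12,\frac{j(M)}{2p}\Big\}.$$
*If $m\ge6$, the upper bound equals the supremum over embeddings and potentials. If $m\ge5$, some embedding has $\gamma_p(\iota,V)=0$.*

For example, on tori, rotation groups and real Grassmannians, the supremum of the time-uniform mean-square orders is $1/4$, whatever the metric and the potential.

**Technical overview.** The linearization of (1) depends on the embedding only through one tensor, which is quadratic in the second fundamental form. Small Nash twists add any sum of fourth powers of one-forms to this tensor, while the metric is kept fixed.

Twisting along an orthonormal frame multiplies the coordinates of a tangent vector by independent positive martingales. This contracts every moment of order $0<q<1$. A global frame need not exist, so we twist only away from a cut locus and use the fact that the diffusion quickly leaves a thin neighborhood of it.

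For the converse, we resample Brownian bridges between grid points. This shows that an accurate scheme forces the exact flow to be Hölder continuous in $L^p$, uniformly in time. Too much Hölder continuity would make every map $S^j\to M$ null-homotopic.

**Contributions.**

1. We show that every smooth elliptic diffusion on a closed manifold has an exponentially synchronizing realization of the form (1). This yields time-uniform strong convergence of GEM.
2. We prove a topological bound on the time-uniform order of all schemes using the grid increments, and show that it is sharp.

Section 2 discusses earlier work and Section 3 collects the facts we use. Section 4 constructs the embedding, Section 5 treats the optimal order, and Section 6 concludes. The remaining proofs are in the appendices.

## 2 Related Works

**Numerical solutions of manifold SDEs.** Our starting point is the finite-time theorem of Zhan and Sugiyama (2026). Cheng et al. (2022) obtained long-time Wasserstein bounds for GEM, and Bharath et al. (2025) obtained weak and ergodic error bounds. Those results compare laws. Here a single noise must serve all initial points and all step sizes. In Euclidean space, time-uniform strong bounds are known under contractivity assumptions (Fang and Giles, 2020).

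**Stability of stochastic flows.** Equation (1) is a gradient Brownian system with drift; see Elworthy et al. (1999). Baxendale (1986) showed that flows with the same one-point motion can differ in stability. Baxendale and Stroock (1988) related moments of the derivative flow to the two-point motion.

The closest result to ours is that of Elworthy and Rosenberg (1996). They showed that decay of derivative moments of order at least one forces homotopy and homology groups to vanish. We show that no obstruction exists below order one. Our bound on numerical order follows their idea of transporting spheres by the flow, but assumes no stability.

Lemaire et al. (2015) connected the two-point motion with the variance of extrapolated estimators. Gess et al. (2026, Section 3.3) ask whether a prescribed diffusion matrix admits a synchronizing noise frame, and give one for a sampler on the torus. Theorem 3 answers this for all smooth elliptic diffusions on closed manifolds. We know of no earlier result of this generality.

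**Embeddings and lower bounds.** Gromov (1986, 3.1.5; 2022) prescribed increases of the quartic normal curvature of $C^2$ isometric immersions. Proposition 6 is a smooth, approximate version of that principle, using the twists of Nash (1954). The dimension threshold in Theorem 11 comes from isotropic potential flows (Le Jan, 1985; Baxendale and Harris, 1986). Lower bounds from unobserved Lévy areas go back to Clark and Cameron (1980). We use the coupling of noise of Müller-Gronbach and Yaroslavtseva (2023).

## 3 Preliminaries

### 3.1 Isometric Embeddings

Unless stated otherwise, *embedding* means smooth isometric embedding, and we identify $M$ with its image. The second fundamental form is $\mathrm{II}=\nabla^2\iota$.

For $a\in\mathbb R^n$, put $P_a(x)=P(x)a$, and define $S_a$ by $\langle S_au,v\rangle=\langle \mathrm{II}(u,v),a\rangle$. Then $P_a=\nabla\langle a,\iota\rangle$ and $\nabla P_a=S_a$. We write
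$$\mathcal G_\iota(u,v,u',v')=\langle\mathrm{II}(u,v),\mathrm{II}(u',v')\rangle,\qquad\text{so that}\qquad \mathcal G_\iota=\sum_{\alpha=1}^n\nabla^2\iota^\alpha\otimes\nabla^2\iota^\alpha .$$

An embedding is *skew* if the linear subspaces $T_xM$ and $T_yM$ meet only in $0$ whenever $x\ne y$. Equivalently, $a\mapsto(P_a(x),P_a(y))$ maps $\mathbb R^n$ onto $T_xM\oplus T_yM$.

If $x_*$ maximizes $|x|$ on $M$, the first and second derivative tests for $|x|^2/2$ give
$$P_{x_*}(x_*)=0,\qquad S_{x_*}\le-I\quad\text{on }T_{x_*}M.\tag{3}$$

A map is *free* if its first and second coordinate derivatives are everywhere linearly independent. We use two classical results (Nash, 1956; Günther, 1989).

- **(N1)** Every smooth metric on $M$ is induced by a smooth embedding into $\mathbb R^{m(3m+11)/2}$.
- **(N2)** Let $\zeta$ be smooth and free. For every smooth symmetric tensor $\tau$ that is small enough in $C^3$, some smooth map $\zeta_\tau$ induces the metric of $\zeta$ plus $\tau$. Moreover, $\zeta_\tau\to\zeta$ in $C^2$ as $\tau\to0$ in $C^3$.

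### 3.2 The SDE and Its Flow

The generator of (1) is $L=\frac12\Delta+V$. The first three facts below are standard (Kunita, 1990; Stroock and Varadhan, 1972).

- **(F1)** Equation (1) generates a flow of smooth diffeomorphisms $\Phi_{s,t}$ with independent stationary increments. Writing $\Phi_t=\Phi_{0,t}$, the variable $\sup_{t\le T}(\operatorname{Lip}\Phi_t+\operatorname{Lip}\Phi_t^{-1})$ has all moments.
- **(F2)** The transition density is smooth and positive for $t>0$. Hence it lies between two positive constants for all $t\ge1$.
- **(F3)** Let $c$ be a piecewise smooth control. For every $x,y$, the process $(\Phi_tx,\Phi_ty)_{t\le T}$ has positive probability of staying in any given neighborhood of the pair of solutions of $\dot z=V(z)+P(z)c(t)$ starting at $x$ and $y$.
- **(F4)** For all $T,q>0$, uniformly over $h\le 1$ and the common initial point,
$$\mathbb E\max_{t_k\le T}d(X^h_k,X_{t_k})^q\le C_{q,T}\,h^{q/2}.$$

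Fact (F4) is the compact case of the theorem of Zhan and Sugiyama (2026), with Jensen's inequality for $q<1$.

Positive constants $c,C$ may change from line to line. They do not depend on $h$ or on time unless indicated.

## 4 Time-Uniform Strong Convergence of GEM

### 4.1 Main Results

**Theorem 3.** *Let $V$ be a smooth vector field on $M$, and let $0<q<1$. There are an embedding $\iota$ and constants $c,C>0$ such that, for all $x,y\in M$, $t,T\ge0$, $k\ge0$ and $0<h\le1$, with $X^h_0=x$,*
$$\mathbb E\,d(\Phi_tx,\Phi_ty)^q\le Ce^{-ct}d(x,y)^q,\tag{4}$$
$$\mathbb E\,d(X^h_k,\Phi_{t_k}y)^q\le C\big(e^{-ct_k}d(x,y)^q+h^{q/2}\big),\tag{5}$$
$$\mathbb E\max_{t_k\le T}d(X^h_k,\Phi_{t_k}x)^q\le C(1+T)\,h^{q/2}.\tag{6}$$
*Given any embedding $\iota_0:M\to\mathbb R^{n_0}$, one can take $\iota$ arbitrarily $C^1$-close to $(\iota_0,0)$ in dimension $n_0+O(m^2)$.*

**Remark 4.**

1. Every smooth elliptic diffusion generator on a closed manifold equals $\frac12\Delta_g+V$ for some $g$ and $V$. Thus (4) gives each such diffusion a synchronizing noise frame.
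2. The theorem fails for $q=1$ whenever $\pi_1(M)\ne0$. Indeed, (4) would make the expected length of the image of a noncontractible loop tend to zero.

### 4.2 Ideas for Proving Theorem 3

Consider the derivative process $(\Phi_tx,D\Phi_t(x)v)$ on $TM\setminus0$. Let $D_v$ denote differentiation in the fibre. Let $\Delta^H$ and $V^H$ be the horizontal Laplacian and the horizontal lift of $V$ for the Levi-Civita connection. For a four-tensor $\mathcal G$ and an orthonormal basis $(e_i)$ of $T_xM$, set
$$\mathcal K[\mathcal G]F=\frac12\sum_{i,l}\mathcal G(v,e_i,v,e_l)\,D_v^2F(e_i,e_l).$$
The following formula is known (Elworthy et al., 1999). Appendix A derives it.

**Lemma 5.** *The derivative process has generator $\mathcal A_\iota=\mathcal A_0+\mathcal K[\mathcal G_\iota]$, where*
$$\mathcal A_0F=\tfrac12\Delta^HF+V^HF+D_vF\big(\nabla_vV-\tfrac12\operatorname{Ric}v\big)$$
*does not depend on the embedding.*

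Horizontal derivatives of $|v|$ vanish. Hence, for smooth $w\ge0$ on $M$, real $q$ and $e=v/|v|$,
$$\mathcal A_\iota(w|v|^q)\le\Big(Lw+\big(C_{\iota,q}+q\langle\nabla_eV,e\rangle\big)w\Big)|v|^q.\tag{7}$$

We call $F$ a *$q$-Lyapunov function* if it is smooth and positive on $TM\setminus0$, homogeneous of degree $q$ in $v$, and satisfies $\mathcal A_\iota F<0$. Our task is to choose $\mathcal G_\iota$ so that one exists.

For an orthonormal coframe $(\theta^i)$ and $v_i=\theta^i(v)$, we have
$$\mathcal K\Big[\sum_i(\theta^i)^{\otimes4}\Big]=\mathcal D:=\frac12\sum_iv_i^2\partial_{v_i}^2 .$$
This operator multiplies $\sum_i|v_i|^q$ by $q(q-1)/2<0$. The use of a frame matters: the rotation-invariant choice of tensor is expanding when $m\ge5$ (Appendix D.4).

### 4.3 Construction of the Embedding

The first proposition describes the freedom in $\mathcal G_\iota$. It is proved in Appendix B.

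**Proposition 6.** *Given an embedding $\iota_0:M\to\mathbb R^{n_0}$, there is a skew embedding $\iota_*$, arbitrarily $C^1$-close to $(\iota_0,0)$ in dimension $n_*=n_0+O(m^2)$, with the following property. For all smooth one-forms $\omega_1,\dots,\omega_r$ and all $\eta>0$, there is a skew embedding $\iota$ in dimension $n_*+2r(m+1)$ such that*
$$\|\iota-(\iota_*,0)\|_{C^1}+\Big\|\mathcal G_\iota-\mathcal G_{\iota_*}-\sum_{i=1}^r\omega_i^{\otimes4}\Big\|_{C^0}<\eta .$$

The second proposition chooses the one-forms. It is proved in Appendix C.1.

**Proposition 7.** *Let $\iota_*$ be any embedding and let $0<q<1$. There are smooth one-forms $\omega_1,\dots,\omega_m$ and a smooth positive $q$-homogeneous function $F$ on $TM\setminus0$ such that*
$$\Big(\mathcal A_{\iota_*}+\mathcal K\Big[\sum_i\omega_i^{\otimes4}\Big]\Big)F\le-\tfrac12|v|^q .$$

### 4.4 From Tangent Vectors to GEM

A Lyapunov function contracts nearby points, and skewness allows distant points to come close. Together they give global estimates, as shown in Appendix C.2.

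**Proposition 8.** *Let $q>0$. If $\iota$ is skew and admits a $q$-Lyapunov function, then (4)–(6) hold.*

### 4.5 Proof of Theorem 3

Take $\iota_*$ from Proposition 6, and then $\omega_i$ and $F$ from Proposition 7. Apply Proposition 6 to these $m$ forms. By homogeneity and compactness, $|v|^2|D_v^2F|\le C_F|v|^q$. Lemma 5 therefore gives
$$\mathcal A_\iota F\le\big(-\tfrac12+C\eta\big)|v|^q,$$
with $C$ independent of $\eta$. For small $\eta$, the function $F$ is a $q$-Lyapunov function for the skew embedding $\iota$. Proposition 8 completes the proof. ∎

## 5 Optimal Time-Uniform Order

A *grid scheme* is any family of $M$-valued random variables $\hat X^h_k$ that are measurable functions of $(W_{lh})_{l\ge0}$. GEM is an example.

**Theorem 9.** *Suppose $\pi_j(M)\ne0$ for some $j\geq1$, and let $p\ge1$. Fix any embedding, any smooth drift and any initial point $X_0=x_0$. If a grid scheme satisfies*
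$$\sup_{k\ge0}\|d(\hat X^h_k,X_{t_k})\|_{L^p}\le Ch^\gamma\qquad(0<h\le1),\tag{8}$$
*then $\gamma\le\min\{1/2,\ j/(2p)\}$.*

Theorem 3 shows that this is sharp for $j=1$. The next result gives sharpness for larger $j$.

**Theorem 10.** *Suppose $M$ has a Morse function with no critical points of index $1,\dots,j-1$, and let $0<q<j$. For every skew embedding, there is a smooth potential $\phi$ such that (4)–(6) hold with $V=-\frac12\nabla\phi$.*

The embedding has to be chosen, even for Brownian motion on a round sphere.

**Theorem 11.** *Let $m\ge5$. For every smooth $V$, there is an embedding with the following property. For each initial point there is $c>0$ such that, for all small $h$, every grid scheme satisfies*
$$\liminf_{k\to\infty}\mathbb E\,d(\hat X^h_k,X_{t_k})\ge c .$$

These three theorems are proved in Appendix D.

**Corollary 12.** *All assertions of Theorem 2 hold. In particular, if $\pi_1(M)\ne0$, then $\sup_\iota\gamma_p(\iota,V)=1/(2p)$ for every metric, every smooth $V$ and every $p\ge1$.*

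*Proof.* Estimate (5) implies $\gamma_p\ge\min\{1/2,q/(2p)\}$. This follows from Jensen's inequality when $p\le q$, and from the boundedness of $d$ when $p>q$. Letting $q\uparrow1$ in Theorem 3 gives the lower bound, and Theorem 9 gives the upper bound.

If $m\ge6$ and $j(M)\ge2$, Smale (1962) provides a Morse function without critical points of index $1,\dots,j(M)-1$. We then let $q\uparrow j(M)$ in Theorem 10. The assertion for $m\geq5$ follows from Theorem 11. ∎

## 6 Conclusion

On any closed manifold, choosing the isometric embedding makes RLD synchronize and makes GEM converge strongly for all times. The first nonzero homotopy group limits the rate. For manifolds that are not simply connected, the construction and the obstruction give the same exponent.

**Limitations and Future Works.**

1. The embedding depends on $V$ and $q$, and its constants are not explicit. We claim no improvement in the complexity of sampling a marginal distribution.
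2. For a simply connected manifold with a fixed drift, the exact order within the interval of Theorem 2 remains undetermined.
3. We do not treat noncompact manifolds, or the analogue of Theorem 11 in dimensions two to four.

## Appendix A. Generator of the Derivative Process

*Proof of Lemma 5.* For a vector field $Y$, put $Y^cF=Y^HF+D_vF(\nabla_vY)$. Differentiating (1) shows that the generator is $V^c+\frac12\sum_a(P_a^c)^2$, where $a$ runs over any orthonormal basis of $\mathbb R^n$.

Fix $x$, and use a basis consisting of tangent vectors $e_i$ and normal vectors $\nu$ at $x$. Since $P_\nu(x)=0$,
$$(P_\nu^c)^2F=D_v^2F(S_\nu v,S_\nu v)+D_vF(S_\nu^2v).$$
At $x$ we have $\nabla P_{e_i}=0$, and the Weingarten equation gives $\nabla_uS_{e_i}=-S_{\mathrm{II}(u,e_i)}$. With $H=\operatorname{tr}\mathrm{II}$, it follows that
$$\sum_i(P_{e_i}^c)^2F=\Delta^HF-D_vF(S_Hv).$$
Adding these identities and using the Gauss equation $\operatorname{Ric}=S_H-\sum_\nu S_\nu^2$ proves the lemma. ∎

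## Appendix B. Prescribing the Extrinsic Curvature

*Proof of Proposition 6.*

**Step 1. The base embedding.** Let $E:M\to\mathbb R^{2m+1}$ be a smooth embedding, not necessarily isometric, and put $\zeta=(E,E\otimes E)$. This map is free, because quadratic polynomials in $E$ realize every two-jet at every point.

Suppose $d\zeta_x(u)=d\zeta_y(u')$ with $x\ne y$. Then $z=dE_x(u)=dE_y(u')$, and the symmetric product of $z$ and $E(x)-E(y)$ vanishes. Hence $z=0$ and $u=u'=0$. So every isometric map that has a nonzero multiple of $\zeta$ among its components is a skew embedding.

For small $\varepsilon>0$, choose $\kappa>0$ so that $\varepsilon^2g-2\kappa^2\langle d\zeta,d\zeta\rangle$ is a metric. Let $\xi$ induce this metric, using (N1), and set
$$\iota_*=\big(\sqrt{1-\varepsilon^2}\,\iota_0,\ \kappa\zeta,\ \kappa\zeta,\ \xi\big).$$
This is a skew embedding in dimension $n_0+O(m^2)$. After a translation, it is $O(\varepsilon)$-close to $(\iota_0,0)$ in $C^1$.

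**Step 2. Reduction to exact forms.** The open vertex stars in the barycentric subdivision of a fine triangulation cover $M$. They split into $m+1$ families of pairwise disjoint sets. Choose smooth $a_0,\dots,a_m$ with $\sum_l a_l^2=1$, where $a_l$ is supported in the union of the $l$-th family.

On each small star, $\omega_i$ is close to the differential of a function that is linear in a chart. Disjointness then gives smooth functions $f_{il}$ on $M$ with $df_{il}$ close to $\omega_i$ on $\operatorname{supp}a_l$. For a fine enough triangulation,
$$\Big\|\sum_{i,l}a_l^2(df_{il})^{\otimes4}-\sum_i\omega_i^{\otimes4}\Big\|_{C^0}<\eta/2 .$$

**Step 3. Twists.** Define $z_{il}=N^{-2}a_le^{\sqrt{-1}Nf_{il}}:M\to\mathbb C=\mathbb R^2$. Together these maps induce the tensor
$$\tau_N=\sum_{i,l}\big(N^{-2}a_l^2\,df_{il}\otimes df_{il}+N^{-4}da_l\otimes da_l\big).$$
It contains no oscillating factor, so it tends to zero in $C^3$ as $N\to\infty$.

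By (N2), there are smooth maps $\zeta_N\to\kappa\zeta$ in $C^2$ that induce $\kappa^2\langle d\zeta,d\zeta\rangle-\tau_N$. Replace one copy of $\kappa\zeta$ in $\iota_*$ by $\zeta_N$, and append all the $z_{il}$. The result $\iota_N$ is a skew embedding, and it converges to $(\iota_*,0)$ in $C^1$.

Finally,
$$\nabla^2z_{il}=-a_le^{\sqrt{-1}Nf_{il}}\,df_{il}\otimes df_{il}+O(N^{-1}).$$
Since $\mathcal G$ is a sum over components, $\mathcal G_{\iota_N}\to\mathcal G_{\iota_*}+\sum_{i,l}a_l^2(df_{il})^{\otimes4}$ uniformly. Take $N$ large. ∎

## Appendix C. Omitted Proofs in Section 4

### C.1 Proof of Proposition 7

**Step 1. A smooth function on the fibre.** Let $Q=\sum_l c_lv_l^2$ with all $c_l>0$, and put $s_l=c_lv_l^2/Q$. Direct differentiation gives
$$\mathcal DQ^{q/2}=\frac q2\Big(1-(2-q)\sum_ls_l^2\Big)Q^{q/2}.\tag{9}$$
In particular, $\mathcal D|v|^q\le\frac12|v|^q$.

For small $\delta>0$, set
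$$Q_i=v_i^2+\delta^2|v|^2,\qquad f=\sum_iQ_i^{q/2},\qquad \kappa=\frac{q(1-q)}8 .$$
Then $f$ is smooth away from zero and $f\ge|v|^q$.

If $|v_i|\ge\sqrt\delta\,|v|$, the $i$-th weight of $Q_i$ in (9) is at least $1/(1+\delta)$. For small $\delta$, this gives $\mathcal DQ_i^{q/2}\le-2\kappa Q_i^{q/2}$. Otherwise $Q_i\le2\delta|v|^2$, and (9) gives $(\mathcal D+2\kappa)Q_i^{q/2}\le(2\delta)^{q/2}|v|^q$. Summing over $i$ and fixing $\delta$ small enough, we obtain
$$\mathcal Df\le-2\kappa f+m(2\delta)^{q/2}|v|^q\le-\kappa|v|^q.\tag{10}$$

**Step 2. The region without a frame.** Write $\mathcal A_*=\mathcal A_{\iota_*}$. By (7), there is $K>0$ such that
$$\mathcal A_*(w|v|^q)\le(Lw+Kw)|v|^q\qquad\text{for all smooth }w\ge0.$$

Let $Z$ be the cut locus of a point. It is compact and has volume zero. Its complement is contractible, so it carries a smooth orthonormal coframe $(\theta^i)$.

By (F2), we can choose an open neighborhood $U$ of $Z$, with smooth boundary and small volume, such that
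$$\sup_x\mathbb P_x(X_{1/(4K)}\in U)\le\tfrac12 .$$
The Markov property shows that the exit time $\tau_U$ has mean at most $1/(2K)$.

Put $u(x)=2\mathbb E_x\tau_U$. This function is continuous on $M$ and vanishes outside $U$. Inside $U$ it is smooth and positive, and it solves $Lu=-2$. Therefore
$$Lu+Ku\le-1\quad\text{in }U.\tag{11}$$

**Step 3. Gluing.** Let $s_0=\min_Zu>0$. Choose a smooth $\chi\ge0$ that vanishes near $Z$ and equals one on $\{u\le s_0/2\}$. The function
$$F_1(x,v)=\chi(x)f(\theta^1(v),\dots,\theta^m(v))$$
is smooth and $q$-homogeneous on $TM\setminus0$. Choose $\eta>0$ with $\eta\mathcal A_*F_1\le\frac12|v|^q$. Then choose $s>0$ with $3s\le\min\{s_0/2,\eta\kappa\}$.

Composing $u$ with smooth cutoffs that are constant near zero, we obtain smooth functions $w$ and $a$ on $M$ such that

- $0\le w\le u$, and $w=u$ on $\{u\ge s\}$;
- $a=1$ on $\{u\le2s\}$, and $a=0$ on $\{u\ge3s\}$.

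For $\lambda>0$, set
$$F=w|v|^q+\eta F_1,\qquad \omega_i=\lambda^{1/4}a\,\theta^i .$$
The forms extend smoothly by zero across $Z$. The function $F$ is positive, because $\chi=1$ wherever $w=0$. The operator in the proposition is $\mathcal A_*+\lambda a^4\mathcal D$.

On $\operatorname{supp}a$ we have $\chi=1$ and $w\le3s$. By (9) and (10),
$$\mathcal DF\le\big(\tfrac32s-\eta\kappa\big)|v|^q\le-\tfrac12\eta\kappa|v|^q$$
there. Hence $\lambda a^4\mathcal DF\le0$ everywhere.

On $\{u>s\}$, inequality (11) and the choice of $\eta$ give $\mathcal A_*F\le-\frac12|v|^q$. On $\{u\le2s\}$,
$$(\mathcal A_*+\lambda a^4\mathcal D)F\le\big(C-\tfrac12\lambda\eta\kappa\big)|v|^q,$$
with $C$ independent of $\lambda$. These two sets cover $M$, so a large $\lambda$ completes the proof. ∎

### C.2 Proof of Proposition 8

**Lemma C.1.** *Suppose a $q$-Lyapunov function exists for some real $q\ne0$. Then there are $T_0,r_0>0$ such that*
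$$\mathbb E\,d(\Phi_{T_0}x,\Phi_{T_0}y)^q\le\tfrac12d(x,y)^q\qquad\text{whenever }0<d(x,y)\le r_0 .$$

*Proof.* Compactness and homogeneity give $F\asymp|v|^q$ and $\mathcal A_\iota F\le-cF$. By Itô's formula, $\mathbb E|D\Phi_tv|^q\le Ce^{-ct}|v|^q$. Choose $T_0$ with $Ce^{-cT_0}\le1/4$.

If no $r_0$ works, there are violating pairs $x_l$ and $y_l=\exp_{x_l}(r_lv_l)$ with $r_l\to0$, $|v_l|=1$ and $(x_l,v_l)\to(x,v)$. Almost surely,
$$d(\Phi_{T_0}x_l,\Phi_{T_0}y_l)/r_l\to|D\Phi_{T_0}v| .$$
By (F1) and dominated convergence, the $q$-th moments converge to a limit of at most $1/4$. This is a contradiction. ∎

**Synchronization.** As in Hairer et al. (2011), we use the truncated cost $\varrho=\min\{1,(d/r_0)^q\}$. On $\{d\le r_0\}$, the lemma shows that its expectation after time $T_0$ is at most $\varrho/2$.

Now let $d(x,y)\ge r_0$. By skewness, every smooth path in $M\times M$ that avoids the diagonal solves the control equation in (F3). Keep $x$ fixed, and move $y$ along a minimizing geodesic to distance $r_0/2$ from $x$. Then (F3) gives $\mathbb E\varrho(\Phi_{T_0}x,\Phi_{T_0}y)<1$.

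By continuity and compactness, there is $\vartheta<1$ such that
$$\mathbb E\varrho(\Phi_{T_0}x,\Phi_{T_0}y)\le\vartheta\varrho(x,y)\qquad\text{for all }x,y.$$
Iterate this inequality, use $\varrho\asymp d^q$, and treat intermediate times by (F1). This proves (4).

**Discretization.** Put $e_k=\mathbb E\,d(X^h_k,\Phi_{t_k}y)^q$. Compare both processes with $\Phi_{t_k,t_{k+l}}(X^h_k)$, and condition on the past at time $t_k$. For $t_l\le T_1+1$, estimates (4) and (F4) give
$$e_{k+l}\le2^q\big(Ce^{-ct_l}e_k+C_{q,T_1+1}h^{q/2}\big).$$
Choose $T_1$ with $2^qCe^{-cT_1}\le1/2$, and iterate with $t_l\in[T_1,T_1+1]$. The same inequality handles the last incomplete block. This proves (5).

For $y=x$, the same comparison, with (F1) in place of (4), yields
$$\mathbb E\max_{t_l\le1}d(X^h_{k+l},\Phi_{t_{k+l}}x)^q\le C(e_k+h^{q/2})\le Ch^{q/2}.$$
Summing over $O(1+T)$ blocks proves (6). ∎

## Appendix D. Omitted Proofs in Section 5

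### D.1 What the Grid Does Not Determine

Fix an embedding, a drift and $x_0$. Given $T\ge1$ and an integer $K\geq1$, put $N=\lceil T/h\rceil$.

Let $W^{(0)}=W$. Construct $W^{(1)},\dots,W^{(K)}$ by independently resampling the Brownian bridges of $W$ on the first $N$ grid intervals. Each $W^{(i)}$ is a Brownian motion. All of them agree at the grid times and after time $t_N$. Let $Y^i$ be the solution at time $t_N$, started at $x_0$ and driven by $W^{(i)}$.

**Lemma D.1.** *For all $R,\delta,\eta>0$, there are $T\ge1$ and $K$ such that the following holds for all small $h$. With probability at least $1-\eta$, every point within distance $R\sqrt h$ of $Y^0$ lies within distance $\delta\sqrt h$ of one of $Y^1,\dots,Y^K$.*

*Proof.* **Step 1. One-step expansion.** Extend the Itô coefficients of (1) to smooth compactly supported fields $b,\sigma_\alpha$ on $\mathbb R^n$. The stochastic Taylor formula (Kloeden and Platen, 1992) gives, uniformly in $y$,
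$$\begin{aligned}\Phi^{(i)}_h(y)={}&y+hb(y)+\sum_\alpha\sigma_\alpha(y)W^\alpha_h+\frac12\sum_{\alpha,\beta}(D\sigma_\beta\,\sigma_\alpha)(y)\,(W_h^\alpha W_h^\beta-h\delta_{\alpha\beta})\\&+\sum_{\alpha<\beta}[\sigma_\alpha,\sigma_\beta](y)A^i_{\alpha\beta}+O_{L^4}(h^{3/2}),\end{aligned}$$
and $\mathbb E\Phi^{(i)}_h(y)=y+hb(y)+O(h^2)$.

Here $A^i_{\alpha\beta}$ are the Lévy areas of $W^{(i)}$ on $[0,h]$. They have variance $h^2/4$ and conditional mean zero given $W_h$. By conditional independence and sign symmetry, they are uncorrelated with each other and with $W_h$.

Consider the Markov chain formed at grid times by the solution $X^{(0)}$ and the rescaled differences $u^i=h^{-1/2}(X^{(i)}-X^{(0)})$. Locally uniformly in the state $(x,u^1,\dots,u^K)$, the increment of $u^i$ equals
$$\sum_\alpha D\sigma_\alpha(x)u^i\,W_h^\alpha+h^{-1/2}\sum_{\alpha<\beta}[\sigma_\alpha,\sigma_\beta](x)(A^i_{\alpha\beta}-A^0_{\alpha\beta})+O_{L^4}(h).$$
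Its mean is $hDb(x)u^i+O(h^{3/2})$. All increments of the chain have fourth moments $O(h^2)$.

**Step 2. The limit.** We apply the diffusion approximation theorem (Stroock and Varadhan, 1979, Section 11.2). It gives convergence in law when the first two increment moments, divided by $h$, converge locally uniformly to the continuous coefficients of a well-posed diffusion, and the fourth moments are $o(h)$.

The limit is $(X,U^1,\dots,U^K)$, where $U^i_0=0$ and
$$dU^i=Db(X)U^i\,dt+\sum_\alpha D\sigma_\alpha(X)U^i\,dW^\alpha+\frac12\sum_{\alpha<\beta}[\sigma_\alpha,\sigma_\beta](X)\,d(B^i_{\alpha\beta}-B^0_{\alpha\beta}).$$
The $B^i_{\alpha\beta}$ are standard Brownian motions, independent of each other and of $W$. By variation of constants, $U^i_T=G^i-G^0$, where
$$G^i=\frac12\sum_{\alpha<\beta}\int_0^TD\Phi_{s,T}(X_s)\,[\sigma_\alpha,\sigma_\beta](X_s)\,dB^i_{\alpha\beta}(s).$$
Given $W$, the $G^i$ are independent, identically distributed Gaussian vectors in $T_{X_T}M$.

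**Step 3. Nondegeneracy.** On $M$ we have $[P_a,P_{a'}]=S_{a'}P_a-S_aP_{a'}$. Taking $a'=x_*$ and using (3), we see that the brackets span the tangent space at $x_*$, and hence on a neighborhood of $x_*$.

The $G^i$ are therefore nondegenerate whenever $X$ visits this neighborhood before $T$. By (F2), the probability of such a visit tends to one as $T\to\infty$. On this event, the infinite sequence $(G^i-G^0)_{i\ge1}$ is almost surely dense in $T_{X_T}M$.

For any $\delta'>0$, we can thus choose $T$ and then $K$ so that
$$\max_{v\in T_{X_T}M,\ |v|\le R}\ \min_{1\le i\le K}|v-U_T^i|<\delta'$$
has probability greater than $1-\eta$. This is an open condition, so it also has probability greater than $1-\eta$ for the chain at time $t_N$ when $h$ is small.

Finally, $\exp_x(\sqrt hv)=x+\sqrt hv+O(h)$ for $|v|\le R$, and $d$ is comparable to the Euclidean distance. A small $\delta'$ gives the lemma. ∎

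Taking $R=2$ and $\delta=1$, and using symmetry among the copies, we find $T$ and $c>0$ such that
$$\mathbb P\big(d(Y^1,Y^0)\ge\sqrt h\big)\ge c\qquad\text{for all small }h.\tag{12}$$

For $p\ge1$, define the metrics
$$\rho_t(x,y)=\|d(\Phi_tx,\Phi_ty)\|_{L^p}.$$
A grid scheme gives the same output for every $W^{(i)}$, and its error has the same law for each. The noise after $t_N$ is common to all copies and independent of the $Y^i$. The triangle inequality therefore gives
$$\|\rho_{t_k}(Y^i,Y^0)\|_{L^p}\le2\,\|d(\hat X^h_{N+k},X_{t_{N+k}})\|_{L^p}.\tag{13}$$

### D.2 Proof of Theorem 9

Equations (12) and (13), with $k=0$, show that $\gamma\le1/2$. We may assume $\gamma>0$. The two propositions below then give $2\gamma p\le j$, which proves the theorem.

**Proposition D.2.** *If (8) holds with $0<\gamma\le1/2$, then $\sup_{t\ge0}\rho_t(x,y)\le C\,d(x,y)^{2\gamma}$ for all $x,y$.*

*Proof.* By (F1), $\rho_s\asymp d$ uniformly for $0\le s\le1$. Independence of increments gives
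$$\rho_{t+s}(x,y)^p=\mathbb E\rho_s(\Phi_tx,\Phi_ty)^p=\mathbb E\rho_t(\Phi_sx,\Phi_sy)^p .$$
Hence, uniformly in $t\ge0$ and $0\le s\le1$,
$$\rho_{t+s}\asymp\rho_t,\qquad \rho_t(x,y)^p\le C\,\mathbb E\rho_t(\Phi_1x,\Phi_1y)^p.\tag{14}$$

Put $\theta=2\gamma$ and $H_t=\sup_{x\ne y}\rho_t(x,y)/d(x,y)^\theta$. Each $H_t$ is finite by (F1). Suppose that $H_t\to\infty$ along a sequence. All limits below are taken along this sequence.

Choose $x_t\ne y_t$ attaining at least half of the supremum, and set
$$\varepsilon=d(x_t,y_t),\qquad h=\varepsilon^2,\qquad \bar\rho=\frac{\rho_t}{H_t\varepsilon^\theta}.$$
Since $\rho_t\le\operatorname{diam}M$, we have $\varepsilon\to0$. The metric $\bar\rho$ satisfies
$$\bar\rho\le(d/\varepsilon)^\theta,\qquad \bar\rho(x_t,y_t)\ge\tfrac12 .$$
For $R\ge1$, let
$$O_R(x)=\max\{\bar\rho(x,y):d(x,y)\le R\varepsilon\}\le R^\theta .$$

We claim that $O_R\to0$ in measure. Fix $\delta,\eta>0$ and apply Lemma D.1. By (8), (13) and (14),
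$$\|\bar\rho(Y^i,Y^0)\|_{L^p}\le C/H_t\to0 .$$
On the event in the lemma, $O_R(Y^0)\le\max_i\bar\rho(Y^i,Y^0)+\delta^\theta$. Therefore
$$\limsup\mathbb P\big(O_R(Y^0)>2\delta^\theta\big)\le\eta .$$
By (F2), the density of $Y^0$ has a positive lower bound independent of $T$. Since $\delta$ and $\eta$ are arbitrary, the claim follows.

Now (14) and the upper density bound in (F2) give
$$2^{-p}\le\bar\rho(x_t,y_t)^p\le C\int_MO_R^p\,d\mathrm{vol}+C\,\mathbb E\big[(\operatorname{Lip}\Phi_1)^p\,\mathbf 1_{\{\operatorname{Lip}\Phi_1>R\}}\big].$$
The first term tends to zero for fixed $R$. The second tends to zero as $R\to\infty$. This is a contradiction. ∎

**Proposition D.3.** *If $\sup_t\rho_t\le Cd^\theta$ and $\theta p>j\geq1$, then $\pi_j(M)=0$.*

*Proof.* **Step 1. Close pairs can come arbitrarily close.** Use the constant control $\lambda x_*-V(x_*)$. By (3), the controlled vector field vanishes at $x_*$. Its derivative there is $\nabla V+\lambda S_{x_*}$, whose symmetric part is negative definite for large $\lambda$. So $x_*$ attracts an open neighborhood $B$.

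Every $x\in M$ can be steered to $x_*$ in unit time, because $P$ is onto each tangent space. The same control sends a neighborhood of $x$ into $B$. Let $r>0$ be a Lebesgue number for the resulting cover of $M$.

By (F3), if $d(x,y)<r$ and $\varepsilon>0$, then $\mathbb P(d(\Phi_tx,\Phi_ty)<\varepsilon)>0$ for some integer $t$.

**Step 2. Invariant measures.** We show that every invariant probability measure $\mu$ of the two-point motion satisfies
$$\mu(0<d<r)=0.\tag{15}$$
By ergodic decomposition, it suffices to treat ergodic $\mu$ with $\mu(d<r)>0$. Step 1 and invariance give $\mu(d<\varepsilon)>0$ for every $\varepsilon>0$. The ergodic theorem gives, for $\mu$-almost every $(x,y)$,
$$\int d^p\,d\mu=\lim_{T\to\infty}\frac1T\int_0^T\rho_t(x,y)^p\,dt\le C\,d(x,y)^{\theta p}.$$
Hence $\int d^p\,d\mu=0$, which proves (15).

**Step 3. Spheres.** Let $f:S^j\to M$ be smooth. Uniformly in $t$,
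$$\mathbb E\,d\big(\Phi_tf(z),\Phi_tf(z')\big)^p\le C|z-z'|^{\theta p}.$$
Since $\theta p>j$, Kolmogorov's criterion shows that the laws of $\Phi_t\circ f$ are tight in $C(S^j,M)$. Let $\bar f$ be a random map whose law is a limit point of their time averages over $[0,T]$ as $T\to\infty$.

Each $\Phi_t\circ f$ is homotopic to $f$, and homotopy classes are closed in $C(S^j,M)$. So $\bar f$ is almost surely homotopic to $f$.

For fixed $z,z'$, the law of $(\bar f(z),\bar f(z'))$ is a limit of time averages of a Feller process, and is therefore invariant. Apply (15) to a countable dense set of pairs. By continuity, almost surely no distance $d(\bar f(z),\bar f(z'))$ lies in $(0,r)$. Since $S^j$ is connected, $\bar f$ is constant. Thus $f$ is null-homotopic. ∎

### D.3 Proof of Theorem 10

Let $\psi$ be the Morse function. After composing it with a diffeomorphism supported near its critical points, we may assume that all eigenvalues of its Hessian at those points are $\pm1$.

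Take $\phi=2\beta\psi$, so that $V=-\beta\nabla\psi$. Let $\Lambda(x)$ be the largest eigenvalue of $-\nabla^2\psi(x)$. By (7) and Proposition 8, it suffices to find, for large $\beta$, a smooth $w>0$ with
$$Lw/w+q\beta\Lambda+C_{\iota,q}<0.\tag{16}$$
Constants below are independent of $\beta$.

**Step 1. Unstable critical points.** Fix $q<s<j$. Let $z$ be a critical point of index $k\ge j$, and define on $\mathbb R^k$
$$\Theta(y)=\int_0^1e^{-\tau|y|^2}\tau^{s/2-1}(1-\tau)^{(k-s)/2-1}\,d\tau .$$
On $e^{-\tau|y|^2}$, the operator $\frac12\Delta+y\cdot\nabla$ acts as $-k\tau+2\tau(1-\tau)\partial_\tau$. Integration by parts gives
$$\big(\tfrac12\Delta+y\cdot\nabla\big)\Theta=-s\Theta .$$
The integral also shows that $\Theta\asymp(1+|y|)^{-s}$, and that $|D^i\Theta|\le C(1+|y|)^{-i}\Theta$ for $i=1,2$.

Near $z$, choose smooth defining functions $y=(y_1,\dots,y_k)$ for the local stable manifold of $-\nabla\psi$, with orthonormal differentials at $z$. Invariance of this manifold gives $dy(-\nabla\psi)=A(x)y$, where $A$ is smooth and $A(z)=I$.

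Put $w_z=\Theta(\sqrt\beta\,y)$ and $\ell_z=\log w_z$. Near $z$, the bounds on $\Theta$ give
$$Lw_z/w_z\le-\beta\big(s-Cd(x,z)\big)+C\sqrt\beta,\tag{17}$$
$$|\ell_z|\le C\log\beta,\qquad |\nabla\ell_z|^2+|\Delta\ell_z|\le C\beta,\qquad |\langle\nabla\psi,\nabla\ell_z\rangle|\le C.\tag{18}$$

**Step 2. Gluing.** Fix a small $r>0$. Choose cutoffs $\chi_z$ that equal one on $B_r(z)$ and are supported in $B_{2r}(z)$. Set
$$w=\exp\Big(\beta^{1/4}\psi+\sum_z\chi_z\ell_z\Big),$$
where the sum runs over the critical points of positive index. We use $Lw/w=L\log w+\frac12|\nabla\log w|^2$ and $L\psi\le C$ in three regions.

- On $B_r(z)$ for such a point $z$, estimates (17) and (18) give $Lw/w\le-\beta(s-Cr)+C\sqrt\beta$. Also $\Lambda\le1+Cr$.
- Within distance $r$ of a minimum, $Lw/w\le C\sqrt\beta$ and $\Lambda\le-1/2$.
- Elsewhere $|\nabla\psi|$ is bounded below, so (18) gives $Lw/w\le-c_r\beta^{5/4}+C_r\beta\log\beta$.

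Since $s>q$, choosing $r$ small and then $\beta$ large proves (16). ∎

### D.4 Proof of Theorem 11

Take $\iota_*$ from Proposition 6. Let $\xi\in\mathbb R^{n_*}$ have independent coordinates, equal to $0,\sqrt3,-\sqrt3$ with probabilities $\frac23,\frac16,\frac16$. Its moments up to order four are those of a standard Gaussian vector.

With $\omega=\langle\xi,d\iota_*\rangle$, the tensor $\mathcal I=\mathbb E\,\omega^{\otimes4}$ is a finite sum of fourth powers of smooth one-forms. For a unit tangent vector $e$, we have $\mathbb E\,\omega(e)^2|\omega|^2=m+2$ and $\mathbb E\,\omega(e)^4=3$. Therefore
$$\mathcal K[\mathcal I]\,|v|^q=\frac q2\,(m-4+3q)\,|v|^q .$$
For $q=-1/6$ and $m\ge5$, the coefficient is at most $-1/24$.

Apply Proposition 6 to a large multiple of $\mathcal I$. By Lemma 5 and (7), $|v|^{-1/6}$ is a Lyapunov function for the resulting embedding. Lemma C.1 and (F1) then give, for all $x\ne y$,
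$$\mathbb E\,d(\Phi_{T_0}x,\Phi_{T_0}y)^{-1/6}\le\tfrac12d(x,y)^{-1/6}+C .$$
Iterating, and using (F1) at intermediate times, we obtain
$$\limsup_{t\to\infty}\mathbb E\,d(\Phi_tx,\Phi_ty)^{-1/6}\le C',$$
with $C'$ independent of $x\ne y$. By Jensen's inequality, $\liminf_t\mathbb E\,d(\Phi_tx,\Phi_ty)\ge(C')^{-6}$.

By (12), $Y^1\ne Y^0$ with probability at least $c$ for all small $h$. Fatou's lemma and (13), with $p=1$, give
$$\liminf_{k\to\infty}\mathbb E\,d(\hat X^h_k,X_{t_k})\ge\tfrac12\,c\,(C')^{-6}.\qquad∎$$
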